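# Exactly composing $K$ of $M$ generic modules takes $\Theta(\sqrt{MK})$ ReLU neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

How small can a ReLU network be if it must solve every task of a compositional family? Redhardt, Akram and Schug showed that $O(M+\varepsilon^{-1/2})$ neurons approximate a hyperteacher with $M$ modules to accuracy $\varepsilon$. We determine the optimal size for discrete tasks like those in their experiments, which combine at most $K$ fixed-size modules with bounded integer coefficients. A multilayer perceptron with $O(\sqrt{MK})$ neurons solves all such tasks with zero error. For a generic teacher, zero error requires $\Omega(\sqrt{MK})$ neurons, whatever the depth, the weights or the task encoding. This bound can be polynomially larger than those obtained by counting parameters or linear regions. It rests on a structural fact: in every exact network for a generic teacher, the task constituents are a fixed bilinear function of forward and backward sensitivities. For random scalar teachers, the lower bound persists with high probability at polynomially many bits of accuracy.

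## 1 Introduction

Choosing $K$ out of $M$ modules produces far more tasks than a network could store one by one. Redhardt, Akram and Schug [1] found that ordinary multilayer perceptrons (MLPs) nevertheless generalize across such tasks once data and models are large enough. Their explanation is that a compact solution exists. Their Theorem 3.1 approximates a *hyperteacher*, a network whose weights are a linear combination of $M$ modules, with $O(M+\varepsilon^{-1/2})$ ReLU neurons.

That theorem covers a continuous ball of coefficients, where some error is unavoidable because products are not piecewise linear. The tasks in the experiments of [1] are discrete, so a network can solve them exactly. This raises the question:

> How many neurons does it take to solve every composition?

Two standard arguments give lower bounds. Counting weights gives $\Omega(\sqrt M)$, and counting activation patterns gives $\Omega(K\log(2M/K))$. For $K=\sqrt M$, both are $M^{1/2+o(1)}$, while the construction of [1] uses order $M$ neurons. We show that the answer in this case is $\Theta(M^{3/4})$.

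Our **main contributions** concern modules of fixed size and bounded integer coefficients.

- We prove that for a generic teacher, $N$ neurons exactly solve at most $\binom{N+K}{K}^2$ combinations of modules, at any depth and under any task encoding. Solving all combinations therefore requires $\Omega(\sqrt{MK})$ neurons.
- For every teacher and all $1\le K\le M$, we construct an MLP with $O(\sqrt{MK})$ neurons that reads the raw task constituents and solves every task exactly.
- For random scalar teachers, we extend the lower bound to polynomially many bits of accuracy. For fixed $K$, we obtain the rate $\Theta(\min\{\log(1/\varepsilon),\sqrt M\})$ with high probability.
- We show that exactly solving a generic teacher forces the task constituents to be bilinearly decodable. It does not force them to be linearly decodable.

## 2 Hyperteachers and exact composition

### 2.1 Task family

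Fix dimensions $I,H,O$ and an integer $Q\ge1$. Implicit constants may depend on these four numbers only. The inputs and tasks are

$$\mathcal X=[-1,1]^I,\qquad \mathcal Z=\{z\in\{0,\dots,Q\}^M:1\le\|z\|_0\le K\}.$$

Module $m$ is an affine map $y_m(x)=\Theta_mx+b_m\in\mathbb R^H$. Given a readout $\Omega\in\mathbb R^{O\times H}$, the hyperteacher [1, 2] assigns to $z$ the function

$$f_z(x)=\Omega\,\mathrm{ReLU}\Big(\sum_{m=1}^M z_m\,y_m(x)\Big).$$

The nonzero coefficients $0.5,0.6,\dots,1.0$ used in [1] are covered by taking $Q=10$ and rescaling the modules.

**Definition 2.1 (Generic teacher).** Write $\theta_m=(\Theta_m)_{11}$, and let $\mathbb F$ be the field generated by all other teacher parameters. The teacher is *generic* if its biases are nonnegative, $\Omega_{11}\ne0$, and $\theta_1,\dots,\theta_M$ are algebraically independent over $\mathbb F$.

Since $\mathbb F$ is countable, a teacher drawn from the continuous distributions specified in [1] is generic with probability one.

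### 2.2 Students and task encodings

**Definition 2.2 (Student).** A student with $N$ neurons computes

$$h_j=\mathrm{ReLU}\Big(w_j^\top x+\sum_{1\le i<j}W_{ji}h_i+c_j(z)\Big),\qquad j=1,\dots,N,$$

and outputs a linear function of $(x,h)$ plus $c(z)$. The weights are arbitrary real numbers, and $c_j,c$ are arbitrary functions of the task. The student *solves* $z$ if its output equals $f_z$ on $\mathcal X$. It solves a *combination* $S\subseteq[M]$ if it solves some task with support $S$.

This definition includes every MLP with input $(x,\varphi(z))$, for any encoding $\varphi$. The encoding may consist of language or examples, and may depend on the teacher. For a randomized encoding, we may pick the best seed for each task. Skip connections, task-specific biases and task-specific neuron masks [3] are also included.

Our lower bounds hold in this general model. Our upper bounds use a layered MLP, without skip connections, whose input is $(x,z)$.

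## 3 Exact composition takes $\Theta(\sqrt{MK})$ neurons

### 3.1 Small networks solve few combinations under any encoding

**Theorem 3.1.** *For a generic teacher and every $k\le K$, a student with $N$ neurons solves at most $\binom{N+k}{k}^2$ combinations of size at most $k$. In particular, if $M\ge2$ and the student solves all combinations of $1$ to $K$ modules, then*

$$N\ge\sqrt{MK}/50.$$

The proof is in Appendix A.2. A task can influence the student's slope in $x$ only by switching neurons on and off. That slope is a polynomial in the weights, and its degree grows with depth. However, its derivative with respect to a module parameter is bilinear in two vectors with $N$ free entries each, at every depth. These $M$ bilinear forms must vanish on exactly the unused modules, and bilinear forms in few variables have few zero patterns.

### 3.2 A multilayer perceptron attains the bound

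**Theorem 3.2.** *For every hyperteacher and all $1\le K\le M$, a ReLU MLP with input $(x,z)$ and $O(\sqrt{MK})$ hidden neurons solves every task in $\mathcal Z$.*

The rate is easiest to see when the modules form $K$ groups and each task takes one module from each group. Arrange a group in a square of side $\sqrt{M/K}$. A row unit passes $x$ on if the selected module lies in its row. The connection from row $i$ to column $j$ stores module $(i,j)$. A column unit passes its input on if the selected module lies in its column. Over all groups, this takes $O(K\sqrt{M/K})$ neurons.

A general task may take many modules from one group, and these interfere with each other. Hashing rows repeatedly resolves the interference but loses logarithmic factors. Appendix A.3 avoids this loss by storing an erasure code of the modules.

Together, the two theorems show that no encoding saves more than a constant factor over the identity encoding. They also determine how coverage grows with size.

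**Corollary 3.3.** *There is a constant $C$ such that, for a generic teacher and $N\ge CK$, the largest fraction of the $\binom MK$ combinations of size $K$ that $N$ neurons can solve is*

$$\min\Big\{1,\ \Theta\Big(\frac{N^2}{MK}\Big)\Big\}^{K}.$$

*Proof.* We use $(a/k)^k\le\binom ak\le(ea/k)^k$. Theorem 3.1 bounds the fraction by $(4e^2N^2/(MK))^K$. Conversely, let $C\ge1$ be the constant of Theorem 3.2. Apply that theorem to the first $M'=\min\{M,\lfloor N^2/(C^2K)\rfloor\}\ge K$ modules. The fraction solved is $1$ if $M'=M$, and at least $(M'/(eM))^K$ otherwise. ∎

### 3.3 The lower bound persists at finite accuracy

Consider the scalar teacher $f_z(x)=\mathrm{ReLU}((z^\top\theta)x)$, with $Q=1$ and $\theta$ uniform on $[0,1]^M$. For $0<\varepsilon<1/2$, let $N_\varepsilon(\theta)$ be the least size of a student with error at most $\varepsilon$ on $\mathcal X\times\mathcal Z$.

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that:*

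1. *For every $\theta$, we have $N_\varepsilon\le C\min\{\log(K/\varepsilon),\sqrt{MK}\}$.*
2. *If $M\ge30$, then $\mathbb P\big[N_\varepsilon<\sqrt{MK}/50\big]\le\varepsilon\,2^{C(MK)^{5/2}}$.*
3. *If $M\ge C$ and $1/\varepsilon\ge C$, then $\mathbb P\big[N_\varepsilon<c\min\{\log(1/\varepsilon),\sqrt M\}\big]\le\varepsilon^{M/8}$.*

The proof is in Appendix A.4. The logarithmic upper bound comes from Yarotsky's multiplication network [4]. For these teachers and fixed $K$, the bound $O(\varepsilon^{-1/2}+M)$ thus improves to $\Theta(\min\{\log(1/\varepsilon),\sqrt M\})$.

## 4 Task constituents are bilinearly decodable in exact networks

Theorem 4.1 of [1] shows that a successful student implies the existence of some decoder for the task. Its experiments suggest that a linear decoder of the hidden activations suffices. We identify a specific decoder that must exist.

Call an interior input *regular* for $z$ if the teacher's first hidden unit is active there and both networks have constant activation patterns nearby. At such an input, let $u_j=\partial h_j/\partial x_1$. Let $v_j$ be the derivative of the student's first output with respect to the preactivation of neuron $j$, with the pattern held fixed. Put

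$$u=(1,u_1,\dots,u_N),\qquad v=(v_1,\dots,v_N,1).$$

**Theorem 4.1 (Bilinear decodability).** *For a generic teacher and any student, every task has a regular input. There are matrices $B_1,\dots,B_M$, independent of $x$ and $z$, such that*

$$z_m=v^\top B_m\,u\qquad(m=1,\dots,M)$$

*for every solved task $z$ and every input that is regular for $z$.*

The proof is in Appendix A.1.

Linear decodability can fail. Let $K<M$, and draw $z$ uniformly among binary vectors with $K$ ones. Its covariance has $M-1$ equal nonzero eigenvalues. An affine probe of all $N$ hidden activations takes values in an affine space of dimension at most $N$, so it achieves $R^2\le N/(M-1)$. The network of Theorem 3.2 therefore solves every task while every such probe has $R^2=O(\sqrt{K/M})$. This does not conflict with the measurements in [1], which concern trained networks much wider than $M$.

## 5 Related work

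Hyperteachers come from [2], and the approximation theorem of [1] is the closest predecessor of our results. Galanti and Wolf [5] compare hypernetworks with embedding-based networks on classes of smooth functions.

Storing $M$ objects on the connections between about $\sqrt M$ neurons is a known idea in computation in superposition. Hänni et al. [6] and Adler and Shavit [7] study Boolean features, and Bushnaq and Mendel [8] approximately pack many small networks into one. The $\Omega(\sqrt{m\log m})$ neuron bound of [7] for $m$ features assumes a bounded number of bits per weight, and it does not grow with the number of active features. Our setting has a continuous input and unrestricted real weights, and our bounds match in both $M$ and $K$.

Dimension arguments with algebraically independent numbers are familiar from Shoup and Smolensky [9]. Krishnan and Mossel [10] use linear independence over $\mathbb Q$ to prove a bound of the form $\text{width}^{\text{depth}}=\Omega(2^n)$ for exact ReLU computation on $n$ bits. Our counting step is the zero-pattern argument of Rónyai, Babai and Ganapathy [11], and the outer-product form of the gradient is standard backpropagation. The new step is to differentiate the student's weights with respect to the teacher's, which removes depth from the bound.

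Our construction solves a retrieval problem related to batch codes [12]. It borrows information dispersal [13], perfect hashing [14] and bit extraction [15].

## 6 Discussion

The teacher has $\Theta(M)$ parameters, and a network with $O(\sqrt M)$ neurons has enough connections to store them. Using $K$ modules at once costs a further factor of order $\sqrt K$. For exact solutions of generic teachers, neither depth nor a better task description removes this factor.

**Limitations.** Our results concern representation and do not say what gradient descent finds. The general construction is deep, has exponentially large weights, and has large constants. We do not determine the optimal dependence on $I$ and $H$. The $\sqrt{MK}$ lower bound needs high accuracy, as Theorem 3.4(1) shows it must. For growing $K$, the optimal size at intermediate accuracies remains open.

# Appendix

## A Proofs

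### A.1 Proof of Theorem 4.1

**Slopes.** Treat $x_1$ as node $0$ and the first output as node $N+1$. Collect the weights between nodes $0,\dots,N+1$ in a strictly lower triangular matrix $W$. Encode an activation pattern as a diagonal $0/1$ matrix $G$ with $G_{00}=G_{N+1,N+1}=1$. Where the pattern is constant, the slope of the first output in $x_1$ is

$$P_G(W)=e_{N+1}^\top(\mathrm{Id}-GW)^{-1}e_0 .$$

Since $GW$ is nilpotent, this is an integer polynomial in $W$ of degree at most $N+1$. It does not involve the functions $c_j(z)$.

Let $D$ be a derivation, meaning an additive map that satisfies the product rule. Applying it entrywise and using $DG=0$ gives

$$D\,P_G(W)=\big[e_{N+1}^\top(\mathrm{Id}-GW)^{-1}G\big]\,(DW)\,\big[(\mathrm{Id}-GW)^{-1}e_0\big].$$

Row $0$ and column $N+1$ of $DW$ vanish, so we delete them. The remaining entries of the two brackets are $v$ and $u$. Hence

$$D\,P_G(W)=v^\top(DW)\,u.\tag{1}$$

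**Regular inputs exist.** The preactivation of the teacher's first unit is nonnegative at $x=0$. Its $x_1$-coefficient is $\sum_mz_m\theta_m\ne0$. It is therefore positive on a nonempty open subset of $\mathcal X$.

Now visit the other neurons of both networks in order. Once the earlier patterns are constant, the next preactivation is affine. It either vanishes identically or has a constant strict sign on a smaller nonempty open set. The final open set consists of regular inputs.

**Decoding.** Suppose $z$ is solved and $x$ is regular, with student pattern $G$. Comparing slopes gives

$$P_G(W)=\Omega_{11}\sum_mz_m\theta_m+\alpha,\qquad\alpha\in\mathbb F,\tag{2}$$

where $\alpha$ is the contribution of the teacher's other active units.

By algebraic independence, $\partial/\partial\theta_m$ is a derivation of $\mathbb F(\theta_1,\dots,\theta_M)$ that vanishes on $\mathbb F$. In characteristic zero, derivations extend to finitely generated field extensions. Extend this one to a derivation $D_m$ of the field obtained by adjoining the entries of $W$. This choice does not depend on $x$ or $z$.

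Applying $D_m$ to (2) and using (1) gives $v^\top(D_mW)u=\Omega_{11}z_m$. Take $B_m=D_mW/\Omega_{11}$. ∎

### A.2 Proof of Theorem 3.1

Let $V_k$ be the space of real polynomials of degree at most $k$ in $u_1,\dots,u_N$ and degree at most $k$ in $v_1,\dots,v_N$. Its dimension is $\binom{N+k}{k}^2$. For each solved combination $S$ with $|S|\le k$, define

$$F_S(u,v)=\prod_{m\in S}v^\top B_mu\ \in V_k.$$

Choose a solved task with support $S$ and a regular input, and let $(u^S,v^S)$ be the resulting sensitivities. By Theorem 4.1,

$$F_S(u^{S'},v^{S'})\ne0\iff S\subseteq S'.$$

When the combinations are ordered by size, this evaluation matrix is triangular with nonzero diagonal. The $F_S$ are therefore linearly independent, which proves the first claim.

For the second claim, suppose $M\ge30$ and put $k=\min\{K,\lfloor M/30\rfloor\}$. Then $K/60\le k\le M/30$. The inequality $\binom Mk\le\binom{N+k}k^2$ implies $M/k\le(e(N+k)/k)^2$. Consequently,

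$$N\ge\frac{\sqrt{Mk}}e-k\ge\Big(\frac1e-\frac1{\sqrt{30}}\Big)\sqrt{\frac{MK}{60}}>\frac{\sqrt{MK}}{50}.\tag{3}$$

If $2\le M<30$, the case $k=1$ gives $N\ge1>\sqrt{MK}/50$. ∎

### A.3 Proof of Theorem 3.2

It suffices to compute $\sum_mz_my_m(x)$, since the teacher's ReLU and readout need only $H$ more hidden neurons. We first give a construction that loses logarithmic factors. We then use coding to handle most of the task, and apply the first construction to the small remainder.

#### A.3.1 Building blocks

Affine maps between consecutive layers cost no neurons. Every quantity below is bounded on $\mathcal X\times\mathcal Z$. For $|s|\le\Gamma$, an integer $d$ and a bit $g$, we have

$$s=\mathrm{ReLU}(s+\Gamma)-\Gamma,\qquad \mathbf 1[d\ge1]=\mathrm{ReLU}(d)-\mathrm{ReLU}(d-1),$$

$$gs=\mathrm{ReLU}\big(s+\Gamma(2g-1)\big)-\Gamma\,\mathrm{ReLU}(g).$$

Thus each of the following costs $O(1)$ neurons and layers: copying a value to the next layer, comparing integers, a Boolean operation, and multiplying by a bit or by a digit in $\{0,\dots,Q\}$. A sequence of $s$ such operations and affine combinations on $s$ inputs becomes an MLP with $O(s^2)$ neurons, by copying all values forward.

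We run several branches in parallel. Every layer also carries $x$ and an accumulator in $\mathbb R^H$, to which finished branches add their results. This multiplies the neuron count by a constant.

We *pack* digits $d_0,\dots,d_{r-1}\in\{0,\dots,Q\}$ into the number $\sum_jd_j(Q+1)^j$. Packing is an affine operation.

**Lemma A.1 (Unpacking).** *If $r$ is a power of two, an MLP with $O(r\log 2r)$ neurons recovers all $r$ digits of a packed number in a single layer.*

*Proof.* The leading digit is a sum of $Q$ comparisons. Subtract its contribution and append it to a second packed number. Repeating this splits an $s$-digit number into two halves, using $O(s)$ layers of constant width. Recurse on both halves in parallel. Each level of the recursion costs $O(r)$ neurons. ∎

We cut the modules into $R$ consecutive *rows* of equal length, padding the last row with zeros. A row is *active* if it has a nonzero coefficient, and $a_i$ is the activity bit of row $i$.

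Given maps $\chi_1,\dots,\chi_T$ on the rows, *bucket* $(t,c)$ consists of the rows $i$ with $\chi_t(i)=c$. A bucket is *clean* if it contains exactly one active row. Write

$$E_i=\{t:\text{bucket }(t,\chi_t(i))\text{ is clean}\}.$$

**Lemma A.2 (Isolation).** *Let $1\le k,R\le M$, let $\ell\ge1$, and let $T>\ell\log_2(2eM/k)$ be an integer. There are maps $\chi_1,\dots,\chi_T:[R]\to[256k]$ such that, whenever at most $k$ rows are active, fewer than $k/\ell$ active rows have $|E_i|\le T/2$.*

*Proof.* Choose all values $\chi_t(i)$ independently and uniformly. Fix an active set $A$ and a subset $A'\subseteq A$ of size $s=\lceil k/\ell\rceil$. Reveal the values on $A\setminus A'$, and then reveal the $sT$ values on $A'$ one at a time. Call one of the latter a *repeat* if its bucket is already occupied. Each is a repeat with conditional probability at most $1/256$.

Suppose every row of $A'$ has $|E_i|\le T/2$. Then at least $sT/2$ of these values lie in buckets that are not clean. Each such value is either a repeat or the first occupant of a bucket that later receives a repeat. So there are at least $sT/4$ repeats. This has probability at most $2^{sT}256^{-sT/4}=2^{-sT}$.

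There are at most $(2eM/k)^k<2^{sT}$ pairs $(A,A')$, so some choice of maps works for all of them. ∎

#### A.3.2 A construction with logarithmic loss

**Lemma A.3.** *Let $1\le k\le M$, and let the row length be a power of two not exceeding $\sqrt{M/k}$. Suppose a layer provides the packed rows $\rho_i$ of a vector $z'\in\{0,\dots,Q\}^M$ with at most $k$ active rows. Then $O(\sqrt{Mk}\log^2(2M/k))$ further neurons compute $\sum_mz'_my_m(x)$.*

*Proof.* Merge adjacent rows until their length $r$ is the largest power of two not exceeding $\sqrt{M/k}$. This is affine in the packed numbers and does not increase the number of active rows. Now $R=O(\sqrt{Mk})$. Take the maps of Lemma A.2 with $\ell=2$ and $T=O(\log(2M/k))$. Write $y_{ij}$ for module $j$ of row $i$. One *round* has three steps.

1. Compute the activity bits, the clean bits, and the bits $g_{it}$ indicating that row $i$ is active and $t$ is the least element of $E_i$. Compute the bucket numbers $\sum_{i:\chi_t(i)=c}g_{it}\rho_i$ and the residuals $(1-\sum_tg_{it})\rho_i$. This takes $O(1)$ layers and $O((R+k)T)$ neurons.

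2. Pack the activity bits into $\lceil R/r\rceil=O(k)$ numbers. Unpack these and all bucket numbers in parallel. This takes $O(kTr\log2r)$ neurons and avoids copying $R$ bits through many layers.

3. Compute $a_ix$ for every row. For every bucket $(t,c)$ and position $j$, the vector $\sum_{i:\chi_t(i)=c}a_iy_{ij}(x)$ is linear in the quantities $(a_ix,a_i)$. Multiply it by digit $j$ of the bucket number, and add all results to the accumulator. This takes $O(R+kTr)$ neurons.

A bucket number is nonzero only if the bucket is clean, and it then equals the packed content of the bucket's active row. Every active row with $E_i\ne\emptyset$ therefore contributes $\sum_jz'_{ij}y_{ij}(x)$ exactly once. The round costs $O(\sqrt{Mk}\log^2(2M/k))$ neurons.

Fewer than $k/2$ residuals are nonzero. Immediately after step 1, start a parallel round on the residuals with $\lfloor k/2\rfloor$ in place of $k$. Stop when this parameter is zero. The total cost is of order

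$$\sum_{j\ge0}\sqrt{Mk}\;2^{-j/2}\big(\log(2M/k)+j+1\big)^2=O\big(\sqrt{Mk}\log^2(2M/k)\big).\qquad∎$$

#### A.3.3 Removing the loss

Set

$$\lambda=\lceil\log_2(2eM/K)\rceil,\qquad \ell=\lambda^4,\qquad q=\lambda^5,\qquad T=2q.$$

Any fixed power of $\lambda$ is $O(\sqrt{M/K})$, so we can afford $K\lambda^{O(1)}$ neurons.

Let the row length $r$ be the largest power of two not exceeding $\sqrt{M/K}$. Then $R=O(\sqrt{MK})$. Take the maps of Lemma A.2 with $k=K$. Call an active row *served* if $|E_i|>q$ and its coefficients sum to at most $\ell$.

The activity, clean and served bits take $O(1)$ layers and $O(R+KT)$ neurons. Within the same budget, we compute the packed contents of the unserved rows and the numbers $\mathbf 1[i\text{ served}]\sum_{t\in E_i}2^t$.

**Unserved rows.** Fewer than $K/\ell$ active rows have $|E_i|\le q$. At most $QK/\ell$ rows have coefficient sum above $\ell$. So at most

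$$k=\min\{K,\lfloor(Q+1)K/\ell\rfloor\}$$

active rows are unserved. If $k=0$, there is nothing to do. Otherwise $k\ge K/\ell$, so $\log(2M/k)=O(\lambda)$. Lemma A.3 then handles the unserved rows with $O(\sqrt{MK/\ell}\,\lambda^2)=O(\sqrt{MK})$ neurons.

**Coding.** Cut each row into $w=\lceil r/q\rceil$ *blocks* of $q$ modules, padding with zeros. Index modules by row $i$, block $\beta$ and position $j\in[q]$. Let $p_{i\beta}(\tau;x)$ be the polynomial in $\tau$ of degree less than $q$ with

$$p_{i\beta}(-j;x)=y_{i\beta j}(x)\qquad(j=1,\dots,q).$$

For fixed $\tau$, it is affine in $x$. For every bucket $(t,c)$ and block index $\beta$, compute

$$o_{tc\beta}=\mathbf 1\Big[\sum_{i:\chi_t(i)=c}\ \sum_jz_{i\beta j}\ge1\Big],\qquad Y_{tc\beta}=o_{tc\beta}\sum_{i:\chi_t(i)=c}a_i\,p_{i\beta}(t;x).$$

The last sum is linear in the quantities $(a_ix,a_i)$. This step takes $O(1)$ layers and $O(R+KTw)$ neurons. Since $Tw\le2(r+q)$, that is $O(\sqrt{MK})$.

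Consider a clean bucket with active row $i$. If block $\beta$ of that row has a nonzero coefficient, then $o_{tc\beta}=1$ and $Y_{tc\beta}=p_{i\beta}(t;x)$. Otherwise both vanish.

**Compressing each bucket.** There are $\lceil\ell\log_2(w+1)\rceil$ maps $\psi:[w]\to[\ell^2]$ such that every set of at most $\ell$ blocks is mapped injectively by one of them. Indeed, a random map fails on a given set with probability below $1/2$, and there are at most $(w+1)^\ell$ sets.

For every bucket, every such map $\psi$ and every $\nu\in[\ell^2]$, form the following sums over $\beta\in\psi^{-1}(\nu)$:

$$\sum_\beta o_{tc\beta},\qquad\sum_\beta Y_{tc\beta},\qquad\sum_\beta\ \sum_{i:\chi_t(i)=c}z_{i\beta j}\quad(j\in[q]).\tag{4}$$

The sums of the last kind are linear in $z$. We compute them in the first layer and copy them through $O(1)$ layers.

Each bucket also receives its clean bit, the number of its served rows, and the sum of $\sum_{t'\in E_i}2^{t'}$ over its served rows $i$. It now holds $\lambda^{O(1)}$ numbers, and the rest of its computation uses only these.

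**Decoding.** A bucket outputs zero unless it is clean and its active row $i$ is served. In that case, the row has at most $\ell$ nonzero blocks. The bucket selects the first map $\psi$ for which all counts $\sum_\beta o_{tc\beta}$ in (4) are at most one. For this map, the sums (4) list $p_{i\beta}(t;x)$ and the digits $z_{i\beta j}$ once for each nonzero block, and are otherwise zero.

The bucket extracts the $T$ bits describing $E_i$ and outputs

$$\sum_{\beta,j}z_{i\beta j}\;p_{i\beta}(t;x)\prod_{t'\in E_i\setminus\{t\}}\frac{-j-t'}{t-t'}.\tag{5}$$

It applies the product one factor at a time. For each $t'\ne t$, the factor $\kappa=(-j-t')/(t-t')$ is a fixed constant, and the update is

$$s\leftarrow s+\mathbf 1[t'\in E_i](\kappa-1)s.$$

Each bucket therefore uses $\lambda^{O(1)}$ of the operations in A.3.1. All $256KT$ buckets together cost $K\lambda^{O(1)}=O(\sqrt{MK})$ neurons.

Finally, sum (5) over $t\in E_i$. Since $|E_i|>q$, Lagrange interpolation gives

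$$\sum_{\beta,j}z_{i\beta j}\,p_{i\beta}(-j;x)=\sum_{\beta,j}z_{i\beta j}\,y_{i\beta j}(x),$$

which is the contribution of row $i$. Adding all buckets and the unserved rows yields $\sum_mz_my_m(x)$. ∎

### A.4 Proof of Theorem 3.4

**Part 1.** Multiplication on $[-K,K]^2$ can be approximated to error $\varepsilon$ by a ReLU MLP of constant width and depth $O(\log(K/\varepsilon))$ [4, 16]. Apply it to $z^\top\theta$ and $\mathrm{ReLU}(x)$. The other bound is Theorem 3.2.

**From errors to slopes.** Suppose $N_\varepsilon(\theta)\le N$, and pad the student to exactly $N$ neurons. For a fixed task, each successive neuron splits each interval of constant activation pattern into at most two. Hence some subinterval of $[0,1]$ of length at least $2^{-N}$ has a constant pattern. The teacher's slope there is $z^\top\theta$. Writing $\eta=2^{N+1}\varepsilon$, we obtain:

$$\text{for every task }z\text{, some pattern }G\text{ satisfies }|P_G(W)-z^\top\theta|\le\eta.\tag{6}$$

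The matrix $W$ has $n=\binom{N+2}2$ free entries.

**Part 2.** Let $N$ be the largest integer below $\sqrt{MK}/50$, and let $k$ be as in A.2. We impose (6) only on the $J=\binom Mk$ tasks with exactly $k$ ones. By (3), $\dim V_k<J$.

Fix $\Lambda>0$. Let $\mathcal E$ be the set of $\theta\in[0,1]^M$ for which some $W\in[-\Lambda,\Lambda]^n$ satisfies (6). The admissible $W$ form a compact set, so we may choose the lexicographically least one, $W(\theta)$. Let $G_z(\theta)$ be the first admissible pattern for $z$ in a fixed order, and define

$$\delta_z(\theta)=P_{G_z(\theta)}(W(\theta))-z^\top\theta\ \in[-\eta,\eta].$$

These functions are semialgebraic. Hence there is an open set $U\subseteq\mathcal E$, of the same volume as $\mathcal E$, on which $W$ is $C^1$ and every $G_z$ is locally constant. On $U$, equation (1) with ordinary partial derivatives gives

$$z_m+\partial_m\delta_z=v_z^\top(\partial_mW)\,u_z.$$

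*Some derivative is large at every point of $U$.* Consider the $J\times J$ matrix

$$A_{S,z}=\prod_{m\in S}(z_m+\partial_m\delta_z),\qquad|S|=k.$$

Its rows are evaluations of polynomials in $V_k$, so it is singular. Suppose all $|\partial_m\delta_z|$ were at most $\gamma=1/(4kJ)$. Identifying tasks with their supports, every entry of $A-\mathrm{Id}$ would have magnitude at most $(1+\gamma)^k-1\le1/(2J)$. Then $A$ would be invertible, a contradiction. Therefore

$$\sum_{z,m}|\partial_m\delta_z|\ge\gamma\quad\text{on }U.\tag{7}$$

*Every derivative has a small integral.* We use the following consequence of Renegar's quantifier elimination [17]. Consider a formula over $\mathbb R$ with one free variable, two quantifier blocks of $n$ variables each, and $s$ polynomials of degree at most $d$, where $d\ge2$. The subset of $\mathbb R$ that it defines has at most $(sd)^{O(n^2)}$ connected components.

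On an axis-parallel line, a level set of $\delta_z$ is defined by such a formula, with quantifiers $\exists W\,\forall W'$. The formula states that $W$ is admissible, that no admissible $W'$ precedes it, and that the first admissible pattern for $z$ gives the specified level. Here $s=O(2^NJ+n)$ and $d\le N+2$. We have $n=O(MK)$ and $N+\log J=O(\sqrt{MK})$. So the level set has at most $\Delta=2^{O((MK)^{5/2})}$ components, independently of $\Lambda$.

On a line in direction $m$, each point of $U$ with $\partial_m\delta_z\ne0$ is isolated in its level set. Each value in $[-\eta,\eta]$ is therefore taken at no more than $\Delta$ such points. Change of variables on each line and Fubini's theorem give

$$\int_U|\partial_m\delta_z|\le2\eta\Delta.$$

Integrating (7) now yields

$$\mathrm{vol}(\mathcal E)\le2\eta\Delta MJ/\gamma\le\varepsilon\,2^{C(MK)^{5/2}}.$$

Letting $\Lambda\to\infty$ proves Part 2.

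**Part 3.** Let $N=\lfloor c\min\{\log(1/\varepsilon),\sqrt M\}\rfloor$ and $L=\lfloor1/\eta\rfloor$. For $c$ small and $C$ large,

$$L\ge\varepsilon^{-1/2},\qquad n\le M/8,\qquad16e(N+1)2^N\le\sqrt L.$$

A family of $s\ge n$ polynomials of degree at most $d$ in $n$ variables has at most $(8eds/n)^n$ sign vectors [18]. Apply this to the $2^N(L+1)$ polynomials $P_G(W)-j/L$ with $0\le j\le L$. They have at most $L^{2n}$ sign vectors.

A sign vector places each $P_G(W)$ in a grid interval of length $1/L$, below $0$, or above $1$. By (6) for the single-module tasks, it confines each $\theta_m$ to a set of measure at most $3\cdot2^N/L\le L^{-1/2}$. Hence

$$\mathbb P[N_\varepsilon\le N]\le L^{2n-M/2}\le L^{-M/4}\le\varepsilon^{M/8}.\qquad∎$$
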